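# Asymptotically Exact Minimax Prediction Limits at Small Error Levels under Independent Errors with Only a Variance Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_i=f(x_i)+U_i$, $i=1,\dots,n$, where the errors are independent, with mean zero and variance at most a known $\sigma^2$. We seek the least $r$ for which some predictor, possibly nonlinear and randomized, misses $f(x_0)$ by more than $r\sigma$ with probability at most $\alpha$ on each side. Let $z$ be the upper $\alpha$ point of the normal law. There is an absolute constant $\alpha_0>0$, which we do not compute, such that the following hold for every $\alpha\le\alpha_0$.

(a) If $f$ has Lipschitz constant $c\sigma$, the design is arbitrary, and the root $r_0$ of $\sum(r_0-c|x_i-x_0|)_+^2=z^2$ is less than 1, then the least $r$ lies between $r_0$ and $r_0/\sqrt{1-r_0^2}$. For a constant mean it lies between $z/\sqrt n$ and $z/\sqrt{n-z^2}$.

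(b) If $x_i=i$ and $|\Delta^{h+1}f|\le c\sigma$, then, as $n\to\infty$ and $c\to0$ with $h$ and $\alpha$ fixed, the least $r$ is asymptotic to its value under normal errors.

Both results follow from a finite sample inequality whose right side is the normal tail probability itself. For a constant mean, the normal value is not attainable when $0.11\le\alpha<1/2$, nor at any $\alpha<1/2$ when martingale difference errors are admitted.

## §0. Introduction.

A prediction from a regression model usually rests on a functional form for the regression and on a distributional form for the errors. Takeuchi [14] showed how to dispense with the first. He assumed only a Lipschitz condition, or a bound on a higher difference, and sought the linear predictor with the least maximum mean square error. In the Lipschitz case its weights decrease linearly with distance and then vanish. He remarked that the error distribution may also cause trouble, and left that question aside.

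The trouble appears as soon as limits are attached to the prediction. For normal errors the theory of such limits is well developed; see Donoho [6] and Armstrong and Kolesár [1]. But if only two moments are specified, even the sample mean needs limits proportional to $\alpha^{-1/2}$ for an error probability $\alpha$ [3]. A large sample does not help, since the central limit theorem is not uniform over these distributions. We shall ask what can be done when all predictors are allowed.

Let
$$Y_i=f(x_i)+U_i,\qquad EU_i=0,\qquad EU_i^2\le\sigma^2,\qquad i=1,\dots,n,$$
where the $U_i$ are independent, not necessarily identically distributed, and $\sigma$ is known. Fix $0<\alpha<1/2$. A predictor $\hat f$, which may be randomized, *guarantees* $r$ if
$$P(\hat f>f(x_0)+r\sigma)\le\alpha,\qquad P(\hat f<f(x_0)-r\sigma)\le\alpha \tag{0.1}$$
for every $f$ in the given class and all such errors. Let $r_\alpha$ be the infimum of the values that can be guaranteed. This criterion is that of Huber [8], who solved the corresponding location problem for neighborhoods of a given distribution by a randomized M-estimate. We write $\bar\Phi$ for the upper tail of the standard normal law, and define $z$ by $\bar\Phi(z)=\alpha$.

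The problem is not trivial even for constant $f$. Catoni [3] proved, for $n>2\log(1/\alpha)$, that
$$\frac z{\sqrt n}\le r_\alpha\le\sqrt{\frac{2\log(1/\alpha)}{n-2\log(1/\alpha)}}. \tag{0.2}$$
The two sides agree to first order only when $\alpha\to0$. Later results on sharp constants, including those of Devroye, Lerasle, Lugosi and Oliveira [5], Lee and Valiant [9], and van Parys and Zwart [10], match the normal bound in this limiting sense. Ramdas and Martinez-Taboada [11] give valid confidence sets whose random size approaches the normal size at each fixed distribution. In (0.1), one length must serve for all distributions at once.

We shall show that, for each fixed $\alpha$ below an absolute constant $\alpha_0$, the left side of (0.2) is the true asymptotic answer. In fact $r_\alpha\le z/\sqrt{n-z^2}$. Thus, at these levels, abandoning normality costs at most $\lceil z^2\rceil$ additional observations, whatever precision is required. The upper bound in (0.2) charges a fixed proportion of the sample.

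For the same levels, we then determine $r_\alpha$ asymptotically under both of Takeuchi's conditions. Under the first, an M-estimate built from his triangular weights is asymptotically minimax among all predictors.

Some restriction on $\alpha$ is necessary (§4). Our proof does not give a useful numerical value of $\alpha_0$, and we do not claim that it covers the customary levels.

## §1. A Normal Tail Inequality under Second Moment Conditions.

We shall construct a modified sum which exceeds the expectation of the original sum by $z$ standard units with probability at most $\bar\Phi(z)$. For bounded summands, bounds of the order of $\bar\Phi(z)$ are known (Talagrand [15]). They carry a constant factor, whose best value for weighted sums of random signs is about 3.18 (Bentkus and Dzindzalieva [2]). We need the factor 1.

Let $z\ge2$, and put $N=z^2$ and $\varepsilon=z^{-3/2}$.

Fix a symmetric random variable $\zeta$, independent of the data, whose characteristic function is infinitely differentiable and vanishes outside $[-1,1]$. The normalized convolution square of a smooth even function supported in $[-1/2,1/2]$ is such a characteristic function. All moments of $\zeta$ are finite. Since a smooth even function is a smooth function of the square of its argument, we may write
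$$Ee^{it\zeta}=K(t^2),$$
where $K$ is smooth, has compact support, and vanishes on $[1,\infty)$.

Let $[u]=\max(-1,\min(u,1))$. For $u=(u_1,\dots,u_n)$ define
$$\psi(v)=v-\frac16\Big(1-\frac1N\Big)v^3,\qquad R=\Big(\sum[u_i]^4\Big)^{1/4},$$
$$J=\operatorname{sgn}(\zeta)\min\Big(\sqrt\varepsilon\,|\zeta|R^2,\ \frac R4,\ \frac14\Big),\qquad W(u)=\sum\psi([u_i])+J. \tag{1.1}$$

The clipped cubic $v-v^3/6$ was used by Catoni and Giulini [4]. The factor $1-1/N$ is the Cornish–Fisher correction for skewness at the point $z$. The random term $J$ removes lattice effects. Its scale is taken from the data because the span of the lattice is unknown.

On $[-1,1]$ we have $1/2\le\psi'\le1$. Also $J$ is a $\frac12$-Lipschitz function of $R$, and $R$ is 1-Lipschitz in each $[u_i]$. Hence *$W$ is continuous and nondecreasing in each $u_i$*. It changes sign when $(u,\zeta)$ is replaced by $(-u,-\zeta)$.

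Now let $V_1,\dots,V_n$ be independent of each other and of $\zeta$, with $\sum EV_i^2\le N$. Put
$$v_i=[V_i],\quad m_i=EV_i,\quad q_i=EV_i^2,\quad \gamma_i=Ev_i^3,\quad \ell_i=E\min(V_i^2,V_i^4),$$
$$d_i=\ell_i+m_i^2,\qquad\gamma=\sum\gamma_i,\qquad D=\sum d_i+N-\sum q_i. \tag{1.2}$$
The positive number $D$ measures the departure from a sum of infinitesimal centered terms with full variance.

Each of $E|V_i-v_i|$, $E(V_i-v_i)^2$, $E(V_i^2-v_i^2)$ and $Ev_i^4$ is at most $\ell_i$. By the Schwarz inequality,
$$|\gamma_i|\le q_i\le\sqrt{\ell_i}+\ell_i,\qquad|\gamma|\le z\sqrt D. \tag{1.3}$$

We have to bound $P(T+J\ge0)$, where
$$T=\sum(\psi(v_i)-m_i)-N.$$
We use Cramér's change of measure and an Edgeworth expansion. The exponential factor will gain a fixed multiple of $D$, so every remainder must be small in comparison with $D$, however small $D$ may be.

In this section $C$, $\eta$ and the constants in $O(\cdot)$ are positive absolute constants, which may change from line to line, and $z$ exceeds a sufficiently large absolute constant. None of these depends on $n$ or on the distributions. There are four steps.

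**(1)** For an absolute constant $\eta_1>0$,
$$\log Ee^T\le-\frac N2+\frac\gamma{6N}-\eta_1D.$$

*Proof.* Let $p(u)=1+u+u^2/2\ge1/2$. The derivative of $\log p(v)-v+v^3/6$ is
$$\frac{v^3(1+v/2)}{2p(v)},$$
and $(1+v/2)/p(v)\ge3/5$ on $[-1,1]$. Hence on this interval
$$e^{v-v^3/6}\le p(v)e^{-3v^4/40}\le p(v)-v^4/30 .$$
It follows that
$$e^{\psi(v)}=e^{v-v^3/6}+\frac{v^3}{6N}+O\Big(\frac{v^4}N\Big)\le p(v)+\frac{v^3}{6N}-\frac{v^4}{40}.$$
For $|u|>1$ we have $p(u)-p([u])\ge(|u|-1)^2/2$ and $u^2\le2(|u|-1)^2+2$. Therefore, for all real $u$,
$$e^{\psi([u])}\le p(u)+\frac{[u]^3}{6N}-\frac{\min(u^2,u^4)}{80}.$$
With $y_i=m_i+q_i/2+\gamma_i/(6N)-\ell_i/80$, this gives
$$\log Ee^{\psi(v_i)}\le\log(1+y_i)\le y_i-\tfrac14\min(y_i^2,1).$$

If $\ell_i\ge1$, then $m_i^2\le q_i\le2\ell_i$. If $\ell_i<1$, then $m_i^2\le2$ and $|m_i-y_i|\le C\sqrt{\ell_i}$ by (1.3). In both cases $d_i\le C(\ell_i+\min(y_i^2,1))$. Thus, for some $\eta_1\le1/2$,
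$$\log Ee^{\psi(v_i)}\le m_i+\frac{q_i}2+\frac{\gamma_i}{6N}-\eta_1d_i .$$
Summation gives the assertion. Q.E.D.

We have $P(T+J\ge0)\le e^{1/4}Ee^T$ and $\bar\Phi(z)\ge e^{-N/2}/(3z)$. So (1) and (1.3) give
$$P(T+J\ge0)\le\bar\Phi(z)\,e^{-\eta_1D/2} \tag{1.4}$$
whenever $D\ge C_1\log z$, for a suitable absolute constant $C_1$. In the next three steps we therefore assume
$$D\le C_1\log z. \tag{1.5}$$

Define $d\tilde P=e^T\,dP/Ee^T$. Under $\tilde P$ the variables $v_1,\dots,v_n,\zeta$ remain independent, and the law of $\zeta$ is unchanged. The new law of $v_i$ has density between $e^{-2}$ and $e^2$ with respect to the old one. In particular, $Q=R^4=\sum v_i^4$ satisfies $\tilde EQ\le e^2D$.

Let $\mu$, $N+\nu$ and $\kappa$ be the mean, variance and third central moment of $T$ under $\tilde P$.

**(2)** We have
$$\mu=\Big(\frac13+\frac1{6N}\Big)\gamma+O(D),\qquad\nu=\gamma+O(D),\qquad\kappa=\gamma+O(D).$$

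*Proof.* Put $w_i=\psi(v_i)$. It suffices to show that the first three cumulants of $w_i$ under $\tilde P$ are, up to $O(d_i)$,
$$m_i+q_i+\Big(\frac13+\frac1{6N}\Big)\gamma_i,\qquad q_i+\gamma_i,\qquad\gamma_i. \tag{1.6}$$
If $d_i\ge1$, all the quantities concerned are $O(d_i)$.

Let $d_i<1$, so that $m_i$, $q_i$ and $\gamma_i$ are $O(\sqrt{d_i})$. Up to $O(v_i^4)$, the variables $w_ie^{w_i}$, $w_i^2e^{w_i}$ and $w_i^3e^{w_i}$ equal
$$v_i+v_i^2+\Big(\frac13+\frac1{6N}\Big)v_i^3,\qquad v_i^2+v_i^3,\qquad v_i^3 .$$
Their expectations therefore equal (1.6) up to $O(d_i)$, and are $O(\sqrt{d_i})$. Also $Ee^{w_i}=1+O(\sqrt{d_i})$ and $Ee^{w_i}\ge e^{-1}$. Dividing by $Ee^{w_i}$, and passing from moments to cumulants, changes each of them by $O(d_i)$. Q.E.D.

By (1.3) and (1.5),
$$L=\max(|\mu|,|\nu|,|\kappa|)\le Cz\sqrt D\le N/2. \tag{1.7}$$
Let $G$ be the distribution function of the signed measure with Fourier transform
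$$\hat G(t)=e^{i\mu t-(N+\nu)t^2/2}\big(1+\kappa(it)^3/6\big).$$
Then $|\hat G(t)|\le Ce^{-\eta Nt^2}$ and $\sup|G'|\le C/z$. Put
$$F(x)=\tilde E\big[(1+J)\,1\{T+J\le x\}\big].$$
This is a probability distribution function, since $|J|\le1/4$ and $\tilde EJ=0$.

**(3)** We have $\sup|F-G|\le C\varepsilon D$.

*Proof.* Define $F_0$ in the same way as $F$, with $J_0=\zeta\sqrt{\varepsilon Q}$ in place of $J$. If $J\ne J_0$, then $256\varepsilon^2\zeta^4Q>1$ or $16\varepsilon\zeta^2Q>1$. Hence $\tilde P(J\ne J_0)\le C\varepsilon D$. Also $\tilde EJ_0^2\le C\varepsilon D$, so
$$\sup|F-F_0|\le\tilde E\big[(4+J_0^2)\,1\{J\ne J_0\}\big]\le C\varepsilon D .$$

Let $\Lambda_S$ be the probability law with characteristic function $(1-|t|/S)_+$. The smoothing lemma of Berry and Esseen [7, XVI.3, Lemma 1] states that
$$\sup|F-G|\le2\sup|(F-G)*\Lambda_S|+\frac{24\sup|G'|}{\pi S}.$$
Take $S=z/D$, replace $F$ by $F_0$ in the convolution, and use Fourier inversion. It then remains to prove
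$$\int_{|t|\le z/D}\frac{|\hat F_0(t)-\hat G(t)|}{|t|}\,dt\le C\varepsilon D. \tag{1.8}$$
Integrating out $\zeta$, and writing $K_1(y)=yK'(y)$, we have
$$\hat F_0(t)=\tilde E\Big[e^{itT}\Big(K(\varepsilon t^2Q)-\frac{2i}tK_1(\varepsilon t^2Q)\Big)\Big]. \tag{1.9}$$

For $t\ne0$ let $o_j=E[v_j^2\,1\{|tv_j|>1\}]$. Call $t$ *regular* if $\sum o_j\le N/8$, and *irregular* otherwise.

*Irregular $t$.* Here $|t|>1$ and $N/8<t^2D$. The contribution of $\hat G$ to (1.8) is therefore at most
$$\frac{8D}N\int|t|\,|\hat G(t)|\,dt\le\frac{CD}{N^2}.$$
Put $Z=\sum v_j^2\,1\{|tv_j|>1\}$. Then $Z\le t^2Q$ and $\tilde EZ\ge N/(8e^2)\ge2/\varepsilon$. The integrand in (1.9) is bounded, and it vanishes unless $Z<1/\varepsilon$.

The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$\tilde Ee^{-\lambda Z}\le\exp(-\lambda\tilde EZ+\lambda^2\tilde EQ/2),\qquad\lambda\ge0 .$$
Consequently
$$|\hat F_0(t)|\le C\tilde P\big(Z\le\tfrac12\tilde EZ\big)\le Ce^{-\eta N^2/D}\le CD^2/N^4 .$$
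The range of integration has length at most $2z/D$. So irregular $t$ contribute at most $CD/N^2$ to (1.8).

*Regular $t$.* We first bound the joint characteristic functions
$$\phi_j(t,\lambda)=\tilde E\exp\big(it\psi(v_j)+i\lambda t^2v_j^4\big)$$
in the range
$$|\lambda|\le\max(1,t^2)/16. \tag{1.10}$$
On $|v|\le\min(1,1/|t|)$, the derivative of $\psi(v)+\lambda tv^4$ lies in $[1/4,5/4]$. Let $v_j'$ be an independent copy of $v_j$, and put
$$b_j=t^2E\big[(v_j-v_j')^2\,1\{|tv_j|\le1,\ |tv_j'|\le1\}\big]\le4 .$$
On the event in this formula the two phases differ by at most $5/2$. Since $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$, we obtain $1-|\phi_j|^2\ge\eta b_j$.

Let $A_j=\{|tv_j|\le1\}$. We have $P(A_j^c)E[v_j^21_{A_j}]\le P(A_j^c)/t^2\le o_j$, and so
$$\frac{b_j}{2t^2}=P(A_j)E[v_j^21_{A_j}]-\big(E[v_j1_{A_j}]\big)^2\ge Ev_j^2-2(Ev_j)^2-4o_j .$$
Here $\sum Ev_j^2\ge N-D$ and $\sum(Ev_j)^2\le2D$. Thus $\sum b_j\ge2t^2(N/2-5D)\ge Nt^2/2$. For every $k$ and all $\lambda_j$ in the range (1.10), it follows that
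$$\prod_{j\ne k}|\phi_j(t,\lambda_j)|\le Ce^{-\eta Nt^2}. \tag{1.11}$$

Now $|\phi_j(t,\varepsilon\lambda)-\phi_j(t,0)|\le\varepsilon|\lambda|t^2\tilde Ev_j^4$. Replace the factors $\phi_j(t,\varepsilon\lambda)$ by $\phi_j(t,0)$ one at a time. If $\varepsilon\lambda$ lies in the range (1.10), bound the other factors by (1.11). Otherwise bound them by 1, and note that $1\le C\lambda^2/(1+t^4)$. For every real $\lambda$ we get
$$\big|\tilde E\,e^{itT}(e^{i\lambda\varepsilon t^2Q}-1)\big|\le C\varepsilon D\,|\lambda|(1+\lambda^2)\frac{t^2}{1+t^4}.$$
The functions $K$ and $K_1$ are Fourier integrals of rapidly decreasing functions, with $K(0)=1$ and $K_1(0)=0$. Integration in $\lambda$, together with (1.9), gives
$$|\hat F_0(t)-\tilde Ee^{itT}|\le C\varepsilon D\,\frac{t^2+|t|}{1+t^4}. \tag{1.12}$$

Lastly we show that, for regular $t$,
$$|\tilde Ee^{itT}-\hat G(t)|\le CDt^4e^{-\eta Nt^2}. \tag{1.13}$$
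Let $\beta_j$ be the fourth central moment of $w_j$ under $\tilde P$, and let $\beta=\sum\beta_j\le CD$. If $\beta t^4>1$, then (1.13) follows from (1.11) and the bound on $\hat G$.

If $\beta t^4\le1$, the characteristic function of $w_j-\tilde Ew_j$ is within $\frac12\sqrt{\beta_jt^4}\le\frac12$ of 1. Expanding its logarithm, and writing $s^2=N+\nu$, we find
$$\tilde Ee^{itT}=e^{i\mu t-s^2t^2/2+y},\qquad y=\kappa(it)^3/6+O(\beta t^4).$$
Since $\kappa^2\le s^2\beta$, we have $|y|\le s|t|/6+C$ and $|y|^2\le C\beta t^4(1+s^2t^2)$. The inequality $|e^y-1-y|\le|y|^2e^{|y|}$ now gives (1.13).

By (1.12) and (1.13), regular $t$ contribute at most $C\varepsilon D$ to (1.8). Q.E.D.

**(4)** With $I_0=e^{N/2}\bar\Phi(z)$,
$$\int_0^\infty e^{-x}\,dG(x)\le I_0\Big(1-\frac\gamma{6N}\Big)+\frac{CD}N .$$

*Proof.* The left side equals $(2\pi)^{-1}\int\hat G(t)(1+it)^{-1}dt$. Put $M=e^{-\nu t^2/2}(1+\kappa(it)^3/6)$. Then
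$$e^{Nt^2/2}\hat G(t)=\Big\{1+\mu it+\frac\nu2(it)^2+\frac\kappa6(it)^3\Big\}+\big\{e^{i\mu t}-1-i\mu t\big\}+H(t),$$
where
$$H(t)=(e^{i\mu t}-1)(M-1)+M-1-\frac\nu2(it)^2-\frac\kappa6(it)^3 .$$
By (1.7), $|H(t)|\le CL^2(|t|^3+|t|^5)e^{Nt^2/4}$. So $H$ contributes $O(L^2/z^4)=O(D/N)$ to the integral.

For the second bracket, replacing $(1+it)^{-1}$ by 1 again costs $O(L^2/z^4)$. What remains is
$$\frac1{2\pi}\int(\cos\mu t-1)\,e^{-Nt^2/2}\,dt\le0 .$$

The first bracket contributes $I_0+\mu I_1+\nu I_2/2+\kappa I_3/6$, where
$$I_j=\frac1{2\pi}\int\frac{(it)^je^{-Nt^2/2}}{1+it}\,dt=O(z^{-j-1}).$$
For $j=0$ this agrees with the stated value of $I_0$. With $p_0=(2\pi N)^{-1/2}$ we have
$$I_0+I_1=p_0,\qquad I_1+I_2=0,\qquad I_2+I_3=-p_0/N .$$
Now insert (2). The $O(D)$ terms contribute $O(D/N)$, and the coefficient of $\gamma$ is exactly
$$\Big(\frac13+\frac1{6N}\Big)I_1+\frac{I_2}2+\frac{I_3}6=\frac{I_1-p_0}{6N}=-\frac{I_0}{6N}.$$
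Q.E.D.

These steps yield the basic inequality.

**Theorem 1.** *There are absolute constants $z_0\ge2$ and $\eta_0>0$ with the following property. If $z\ge z_0$, $n\ge1$, and $V_1,\dots,V_n$ are independent with $\sum EV_i^2\le z^2$, then the statistic (1.1) satisfies*
$$P\Big(W(V)-\sum EV_i\ge z^2\Big)\le\bar\Phi(z)\,e^{-\eta_0D}\le\bar\Phi(z),$$
*where $D$ is given by (1.2). The same bound holds for $P(W(V)-\sum EV_i\le-z^2)$.*

*Proof.* The first probability is $P(T+J\ge0)$. By (1.4) we may assume (1.5). Let $\chi(x)=e^{-x}1\{x\ge0\}$. Since $e^J\le1+J+J^2$,
$$P(T+J\ge0)=Ee^T\cdot\tilde E\big[e^J\chi(T+J)\big]\le Ee^T\Big(\int\chi\,dF+C\varepsilon D\Big).$$
Integration by parts gives $|\int\chi\,d(F-G)|\le2\sup|F-G|$. By (3), (4) and $I_0\ge1/(3z)$, the last factor above is at most
$$I_0\Big(1-\frac\gamma{6N}+\frac{CD}{\sqrt z}\Big)\le I_0\exp\Big(-\frac\gamma{6N}+\frac{CD}{\sqrt z}\Big).$$
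When this is multiplied by the bound from (1), the terms in $\gamma$ cancel, and we obtain
$$P(T+J\ge0)\le\bar\Phi(z)\exp\big(-\eta_1D+CD/\sqrt z\big).$$
For large $z$ this proves the assertion with $\eta_0=\eta_1/2$. For the lower tail, apply it to $(-V,-\zeta)$. Q.E.D.

From now on $\alpha_0=\bar\Phi(z_0)$.

## §2. Minimax Prediction Limits under the First Order Condition.

We take $\sigma=1$ by a change of scale, and write $|g|^2=\sum_{i=1}^ng(x_i)^2$.

Our lower bounds all come from the usual two-point argument. Suppose that two laws $P_+$ and $P_-$ of the data are allowed by the model, with $f(x_0)=t$ and $f(x_0)=-t$ respectively. A predictor guaranteeing some $r<t$ would satisfy $P_-(\hat f\ge0)+P_+(\hat f<0)\le2\alpha$. Hence
$$\int\min(dP_+,dP_-)>2\alpha\quad\text{implies}\quad r_\alpha\ge t. \tag{2.1}$$
For standard normal errors and regression functions $\pm\lambda g$, the integral is $2\bar\Phi(\lambda|g|)$. Letting $\lambda\uparrow1$, we get, for any convex class $\mathcal F$ symmetric about zero,
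$$r_\alpha\ge\sup\{g(x_0):g\in\mathcal F,\ |g|\le z\}. \tag{2.2}$$
This bound holds even if the errors are known to be normal.

**Assumption 1.** $|f(x)-f(x')|\le c\sigma|x-x'|$ for all $x,x'$, where $c\ge0$ is known.

The points $x_0,x_1,\dots,x_n$ are arbitrary. Put
$$g_i(r)=\max(r-c|x_i-x_0|,\,0).$$
These are weights of Takeuchi's triangular form. Define $r_0$ and, when $n>z^2$, also $r_1$ by
$$\sum g_i(r_0)^2=z^2,\qquad\sum\frac{g_i(r_1)^2}{1+g_i(r_1)^2}=z^2. \tag{2.3}$$
Both sums are continuous in $r$, and strictly increasing once they are positive, so the roots are unique. The function $\max(r_0-c|x-x_0|,0)$ satisfies Assumption 1. Hence (2.2) gives $r_\alpha\ge r_0$.

To construct a predictor, let $g_i=g_i(r_1)$ and $a_i=g_i/(1+g_i^2)$, and consider the equation
$$W\big(a_1(Y_1-t),\dots,a_n(Y_n-t)\big)=0. \tag{2.4}$$
The left side is continuous and nonincreasing in $t$. It is positive for large negative $t$ and negative for large positive $t$, because $\psi(1)\ge5/6$ and $|J|\le1/4$. Let $\hat f$ be the midpoint of the interval of solutions.

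Suppose that $\hat f>f(x_0)+r_1$. Then the left side of (2.4) is nonnegative at $t=f(x_0)+r_1$. Whenever $a_i>0$, Assumption 1 gives
$$Y_i-f(x_0)-r_1\le U_i-g_i .$$
Since $W$ is monotone, $W(V)\ge0$ for $V_i=a_i(U_i-g_i)$. By (2.3),
$$\sum EV_i^2\le\sum a_i^2(1+g_i^2)=z^2,\qquad\sum EV_i=-z^2 .$$
If $\alpha\le\alpha_0$, Theorem 1 shows that this event has probability at most $\alpha$. The other side is symmetric, so $\hat f$ guarantees $r_1$.

It remains to compare the two roots. Let $\lambda=(1+r_1^2)^{-1/2}$. Since $g_i\le r_1$ and $g_i(\lambda r_1)\le\lambda g_i$,
$$z^2\ge\lambda^2\sum g_i^2\ge\sum g_i(\lambda r_1)^2 .$$
Thus $r_1/\sqrt{1+r_1^2}\le r_0$. Finally, $r_0<1$ implies $n>z^2$. We have proved the following.

**Theorem 2.** *Let $\alpha\le\alpha_0$, and let the errors be independent, with mean zero and variance at most a known $\sigma^2$. Under Assumption 1, for every design with $r_0<1$, the predictor (2.4) guarantees $r_1$, and*
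$$r_0\le r_\alpha\le r_1\le\frac{r_0}{\sqrt{1-r_0^2}} .$$
*In particular, for constant $f$ and $n>z^2$,*
$$\frac z{\sqrt n}\le r_\alpha\le\frac z{\sqrt{n-z^2}} .$$

So (2.4) is asymptotically minimax among all predictors whenever $r_0\to0$, with no other condition on the design. For example, in one step prediction, with $x_i=i$ and $x_0=0$, we obtain
$$r_\alpha\sim(3cz^2)^{1/3}\qquad\text{as }c\to0\text{ and }nc^{2/3}\to\infty .$$

## §3. Prediction and Smoothing under Higher Order Conditions.

Under higher order conditions some weights may be negative, and the monotonicity used in §2 is lost. We shall instead apply $W$ to residuals from a preliminary fit.

Let $\mathcal F$ be convex and symmetric about zero, and again take $\sigma=1$. Define
$$B(a)=\sup_{f\in\mathcal F}\Big|\sum a_if(x_i)-f(x_0)\Big|,\qquad\omega=\inf_a\{B(a)+z|a|\},$$
where $|a|$ is the Euclidean norm. Suppose that $\omega<\infty$. Under normal errors, the linear predictor with weights $a$ guarantees $B(a)+z|a|$.

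We first recall why $\omega$ equals the right side of (2.2). This is the standard duality of optimal recovery; compare [6]. The function
$$\Omega(y)=\sup\{g(x_0):g\in\mathcal F,\ |g-y|\le z\},\qquad y\in\mathbb R^n,$$
is concave. It is nonnegative for $|y|\le z$, and is at most $B(a)+\sum a_iy_i+z|a|$ for every $a$. Thus $\Omega(0)\le\omega$, and $\Omega$ has a supergradient $a$ at 0. For this $a$,
$$g(x_0)\le\Omega(0)+\sum a_iy_i\qquad\text{whenever }g\in\mathcal F,\ |g-y|\le z .$$
Minimizing over $y$ and using the symmetry of $\mathcal F$, we get $B(a)+z|a|\le\Omega(0)$. Hence $a$ attains $\omega=\Omega(0)$. By (2.2), $\omega$ is the exact minimax value under normal errors, and $r_\alpha\ge\omega$.

If $a=0$, the predictor 0 guarantees $\omega$ for all errors, so let $a\ne0$. Suppose that preliminary estimates $\tilde f_i$ are available with
$$E(\tilde f_i-f(x_i))^2\le\rho^2,\qquad i=1,\dots,n, \tag{3.1}$$
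for all $f\in\mathcal F$ and all errors allowed in §0, where $0<3\sqrt\rho<\alpha\le\alpha_0$. They may be computed from the same observations.

Define $z'$ by $\bar\Phi(z')=\alpha-3\sqrt\rho$. Form $W$ with $z'$ in place of $z$, let $\lambda=z'/|a|$, and put
$$\hat f=\sum a_i\tilde f_i+\frac1\lambda W\big(\lambda a_1(Y_1-\tilde f_1),\dots,\lambda a_n(Y_n-\tilde f_n)\big). \tag{3.2}$$
With $V_i=\lambda a_iU_i$ and $X_i=\lambda a_i(f(x_i)-\tilde f_i)$, we have
$$\hat f-f(x_0)=\Big\{\sum a_if(x_i)-f(x_0)\Big\}+\frac{W(V)+\Gamma}\lambda,$$
where $\Gamma=W(V+X)-W(V)-\sum X_i$.

The derivative of $\psi([u])-u$ is at most $|u|$ in absolute value, and $J$ is $\frac12$-Lipschitz in the Euclidean norm. Hence
$$|\Gamma|\le|X|\big(|V|+|X|+\tfrac12\big).$$
Since $E|V|^2\le z'^2$ and $E|X|^2\le z'^2\rho^2$, the Schwarz inequality gives $E|\Gamma|\le3z'^2\rho$. Therefore
$$P(|\Gamma|>z'^2\sqrt\rho)\le3\sqrt\rho .$$
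By Theorem 1, each of the events $W(V)\ge z'^2$ and $W(V)\le-z'^2$ has probability at most $\alpha-3\sqrt\rho$. So (3.2) guarantees $B(a)+(1+\sqrt\rho)z'|a|$, and
$$\omega\le r_\alpha\le(1+\sqrt\rho)\,\frac{z'}z\,\omega. \tag{3.3}$$

We apply this to Takeuchi's second condition, where $\Delta f(k)=f(k+1)-f(k)$.

**Assumption 2.** $x_i=i$ for $i=1,\dots,n$, and $|\Delta^{h+1}f(k)|\le c\sigma$ for $0\le k\le n-h-1$, where $h$ and $c$ are known.

Let $\tilde f_i$ be the value at $i$ of the least squares polynomial of degree $h$ fitted to $m$ consecutive observations which include the $i$-th. Here $h+1\le m\le n$.

On these $m$ points, the maximum square of a polynomial of degree $h$ is at most a constant $C_h$ times its mean square. So the coefficients of $\tilde f_i$ have sum of squares at most $C_h/m$, and sum of absolute values at most $\sqrt{C_h}$. By Newton's formula, $f$ is within $cm^{h+1}$ of a polynomial of degree $h$ on these points. Thus (3.1) holds with
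$$\rho^2=C_h\big(m^{-1}+c^2m^{2h+2}\big).$$
If $n\to\infty$ and $c\to0$, we can choose $m$ so that $\rho\to0$. Then (3.3) gives the following.

**Theorem 3.** *Fix $h\ge0$ and $\alpha\le\alpha_0$, and let the errors be independent, with mean zero and variance at most a known $\sigma^2$. Under Assumption 2,*
$$r_\alpha/\omega\to1\qquad\text{as }n\to\infty\text{ and }c\to0,$$
*uniformly in $x_0\in\{0,1,\dots,n\}$. The predictor (3.2) is asymptotically minimax among all predictors.*

The case $x_0=0$ is extrapolation, and the others are smoothing, including smoothing at the ends of the series.

The weights $a$ solve a finite convex problem, and we do not use the closed form proposed in [14, Theorem 2]. For related minimax linear weights see Sacks and Ylvisaker [13]. The criterion matters here: for mean square error, Sacks and Strawderman [12] showed that minimax linear estimates in nonparametric regression can be improved even under normal errors.

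## §4. Some Discussion of the Level and of Independence.

We shall show that neither the restriction on $\alpha$ nor independence can be dropped. It is enough to take $f$ constant and $\sigma=1$.

Let $\bar\Phi(\tau_0)=0.11$, so that $\tau_0=1.2265\ldots$. Then
$$e^{-\tau^2}>2\bar\Phi(\tau)\qquad\text{for }0<\tau\le\tau_0. \tag{4.1}$$
Indeed, the difference of the two sides vanishes at 0. Its derivative is
$$2e^{-\tau^2/2}\big\{(2\pi)^{-1/2}-\tau e^{-\tau^2/2}\big\},$$
which changes sign once in this interval, from positive to negative. At $\tau_0$ the two sides are $0.222\ldots$ and $0.22$.

Put $m=\tau/\sqrt n$. Let $Q_\pm$ give mass $(1+m^2)^{-1}$ to 0 and the remaining mass to $\pm(m+1/m)$. These laws have means $\pm m$ and variance 1. Pairs of this kind are used for lower bounds in [5].

For $n$ independent observations from $Q_\pm$, the integral in (2.1) is $(1+m^2)^{-n}$, which tends to $e^{-\tau^2}$. Therefore
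$$\liminf\sqrt n\,r_\alpha\ge\sqrt{\log(1/(2\alpha))} .$$
By (4.1), this exceeds $z$ when $0.11\le\alpha<1/2$.

Next let $\alpha<1/2$ be arbitrary, and admit all errors with
$$E(U_i\mid U_1,\dots,U_{i-1})=0,\qquad E(U_i^2\mid U_1,\dots,U_{i-1})\le1. \tag{4.2}$$
Choose $\theta\in(0,1)$ with $\theta z^2\le1$, and let $k=\lfloor\theta n\rfloor$. By (4.1) there is a $\delta>0$ with
$$e^{-\theta z^2}>2e^\delta\,\bar\Phi(z\sqrt\theta).$$

Define $P_\pm$ as follows. The first $n-k$ observations are independent $N(\pm m,1)$, with joint densities $p_\pm$. On the event $A=\{|\log(p_+/p_-)|\le\delta\}$, the last $k$ are drawn independently from $Q_\pm$. Otherwise they are again $N(\pm m,1)$. Both laws satisfy (4.2).

With normal observations throughout, the integral in (2.1) would be $2\bar\Phi(\tau)$. The event $A$ would contribute at most $2e^\delta\bar\Phi(m\sqrt k)\int_A\min(p_+,p_-)$ to it. Hence
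$$\int\min(dP_+,dP_-)\ge2\bar\Phi(\tau)+\Big\{(1+m^2)^{-k}-2e^\delta\bar\Phi(m\sqrt k)\Big\}\int_A\min(p_+,p_-).$$
Under $p_\pm$, the variable $\log(p_+/p_-)$ is normal, with mean $\pm2m^2(n-k)$ and variance $4m^2(n-k)$. So, as $n\to\infty$, the right side tends to a continuous function of $\tau$, which exceeds $2\alpha$ at $\tau=z$. It therefore exceeds $2\alpha$ at some $\tau>z$, and (2.1) applies.

**Theorem 4.** *For constant $f$, we have $\liminf\sqrt n\,r_\alpha>z$ in each of the following cases:*

*(a) $0.11\le\alpha<1/2$, even if the errors are required to be independent and identically distributed;*

*(b) $0<\alpha<1/2$, if all errors satisfying (4.2) are admitted.*

By (b), Theorem 2 cannot be proved by an argument which uses only conditional means and variances, as the exponential bound behind (0.2) does.

By (a) and Theorem 2, under independence the normal law is asymptotically least favorable at all sufficiently small levels, but not at all levels. We have not located the transition. The two sides of (4.1) cross near $\tau=1.24$, that is, near $\alpha=0.107$. We conjecture that the normal value is asymptotically attainable at every level below this crossing, which would include the usual factor 1.96.
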